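\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vsigma}{\vec{\sigma}}
\newcommand{\led}{\vec{\sigma}^{\mathrm{led}}}
\newcommand{\oape}{$\G^*$-OAPE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\para}[1]{\vspace{1mm}\textit{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Folk Theorem for Dynamic Networks\\ without Monitoring Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

When an adversary decides who meets whom, any meeting between two rational
agents may be their last, and good behaviour has to be enforced by third
parties. Vila\c{c}a and Rodrigues~\cite{VR} modelled this problem for pairwise
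exchanges and showed that the network must allow \emph{timely punishments}.
Their protocols rely on two features of the exchange: reports about other agents
travel with the data, and punishing costs no more than cooperating. We ask what
can be enforced when both features are removed.

We prove a Folk Theorem. Each pair of agents plays its own finite two-player
game whenever it meets. An agent observes only the actions in its own meetings,
and there are no messages, payments or shared random bits. Suppose that the
adversary is restricted by timely punishments and that agents are sufficiently
patient. Take any periodic pattern of play whose mean payoff lies, for each
pair, in the interior of that pair's set of feasible and individually rational
payoffs. Then some protocol follows this pattern exactly and is sequentially
rational on every network that the adversary may select. Every payoff in these
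interiors can also be attained exactly, in expectation. The restriction on the
adversary cannot be weakened. Without it, in every such equilibrium of the
prisoner's dilemma, some pair defects at its first meeting on some network.

For the prisoner's dilemma, timely punishments are thus necessary and sufficient
for every pair of patient agents to cooperate, from the start, in all but an
arbitrarily small fraction of its meetings. Whether that fraction can be zero is
left open. The proof builds a distributed ledger out of the actions of the game.
The ledger pays each agent exactly what it is owed, in present value, although
nobody knows who will meet that agent next, or when.

\newpage
\setcounter{page}{1}

\section{Introduction}

Peers in an overlay and devices in a mobile network interact in pairs, on a
schedule that they neither choose nor foresee. Vila\c{c}a and
Rodrigues~\cite{VR} captured this by letting an oblivious adversary select the
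sequence of topologies from a known set $\G^*$. They asked how much dynamism is
compatible with cooperation among rational agents, with the aim of carrying the
Folk Theorems of repeated games over to dynamic networks.

Their results concern one game, in which an agent may send a value, send
nothing, or punish its neighbour by sending garbage. They showed that timely
punishments are necessary for cooperation: after $i$ meets $j$, news from $j$
must be able to reach, within bounded time, somebody who meets $i$. They gave
two protocols. One needs values to be worth far more than they cost to send. The
other needs every topology to remain connected when any agent is deleted, and
agents to know the degrees of their neighbours. Both attach monitoring reports
to the values, and both use the fact that the sender is indifferent between
cooperating and punishing. Most games offer neither facility. This is already so
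for the exchange in which an agent can only send or omit.

\para{Folk Theorems.}
Two patient agents who meet in every round can sustain every feasible payoff
that is strictly above their minmax payoffs~\cite{FM}. This theorem cannot be
applied to a dynamic network pair by pair. With three or more agents, the
adversary may separate two agents for good after any of their meetings, and
still keep the network connected. A pair that reacts only to its own past can
then play nothing but one-shot equilibria.

Enforcement by third parties meets three obstacles. First, news can travel only
through actions, so an agent that passes it on looks like a deviator. Second,
punishing changes the payoff of the punisher, who may therefore want to invent
or suppress news. Third, the usual remedy is to make agents exactly indifferent,
which calls for rewards and penalties of an exact size. Yet an agent that hears
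the news does not know how many others will act on it, or how soon.

\para{Contributions.}
We overcome these obstacles for all games whose feasible and individually
rational sets have non-empty interior. We prove (1) a Folk Theorem, without
communication, for every adversary restricted by timely punishments, and (2) a
converse showing that the theorem fails for every other adversary.

\para{Model and Solution Concept.}
We keep the adversary of~\cite{VR} and the solution concept introduced there,
\oape, which requires sequential rationality separately for each network in
$\G^*$. We replace the exchange by an arbitrary finite game for each pair. A
\emph{convention} tells each pair what to play in its first meeting, its second
meeting, and so on, periodically. It is \emph{interior} if the mean payoff of
every pair lies in the interior of that pair's feasible and individually
rational set. Individual rationality refers to the mixed minmax payoff.

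\para{Necessary and Sufficient Conditions.}
Timely punishments are equivalent to a condition on cuts: once an edge has
crossed a cut, some edge crosses that cut at least every $\rho$ rounds, for a
fixed $\rho$. If a cut stays uncrossed for too long, cooperation across it
unravels back to the first round. If cuts persist, then a conserved quantity can
be drained towards any agent by local load balancing.

Our protocol uses this to settle debts. Each pair records what its two members
are owed, and adjusts its play to keep these amounts bounded. As the pair may
never meet again, it cannot promise to settle them. It is enough, however, that
somebody pays the \emph{interest} on them, and for patient agents the interest
is small. The interest due to $i$ is recorded by the partners of $i$. It is then
passed between agents, one unit at a time, until it reaches a pair in which $i$
is still active. Units are moved and never copied, so nothing is paid twice. The
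utility of $i$ then obeys an exact accounting identity, in which what $i$ says
about other agents plays no part.

\para{Summary of Results.}
Let $n$ be the number of agents and $\delta$ the discount factor.
\begin{itemize}
\item If cuts persist with bound $\rho$ and $1-\delta\le 1/(Cn^9\rho)$, then a
given interior convention is followed exactly in a \oape. Likewise, given
interior payoffs are attained exactly in expectation, on every network
(Theorem~\ref{thm:folk}). The constant $C$ depends only on the games and on the
convention or payoffs.
\item All interior conventions of all games can be enforced among patient agents
if and only if the adversary is restricted by timely punishments
(Theorem~\ref{thm:need} and Corollary~\ref{cor:iff}).
\item When $\G^*$ consists of all networks whose cuts persist with bound $\rho$,
our set of payoffs is the largest possible up to its boundary, and the linear
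dependence on $\rho$ cannot be improved (Proposition~\ref{prop:tight}).
\end{itemize}
Cooperation in \emph{every} meeting of a prisoner's dilemma is a boundary
convention, which we only approximate. The protocols of~\cite{VR} achieve it
exactly in their richer game, so our theorem does not subsume them. Our protocol
also depends on the payoffs and on $\delta$. The distinguishability conditions
of~\cite{VR}, which concern fully cooperative protocols that work for all
payoffs at once, therefore do not constrain it.

\para{Related work.}
The closest work is~\cite{VR}. Community enforcement under random matching goes
back to Kandori~\cite{Kandori} and Ellison~\cite{Ellison}. Deb, Sugaya and
Wolitzky~\cite{DSW} prove a Folk Theorem for it without communication, even
among anonymous agents. These works evaluate incentives under a known
distribution of matchings. Our agents see identities, but their incentives must
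hold for each schedule. Nava and Piccione~\cite{NP} sustain efficiency in
two-action games on a network that is unknown but fixed. Laclau~\cite{Laclau}
and Benso~\cite{Benso} prove Folk Theorems on fixed networks with costless
messages. Carroll~\cite{Carroll} and Krasikov and Lamba~\cite{KL} require
equilibrium for every sequence of stage games, with past play observed by all.

We borrow several tools. Promised payoffs as state variables come
from~\cite{APS}. Proposition~\ref{prop:moves} is the perfect monitoring case of
the half-space method of Fudenberg, Levine and Maskin~\cite{FLM}, and we keep
balances bounded by Blackwell's argument~\cite{Blackwell}. Reports that do not
affect their sender are used in~\cite{KM}, and indifferent agents who signal
through actions in~\cite{HO}. Threshold load balancing on dynamic networks is
studied in~\cite{AAMR}, and quadratic potentials under connectivity over windows
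of rounds in~\cite{NOOT}. What is new, to our knowledge, is the use of load
balancing to move promised payoffs between relationships, in a way that keeps
incentives exact after arbitrary lies.

\section{Model}
\label{sec:model}

The agents are $\agents=\{1,\ldots,n\}$, with $n\ge2$. An \emph{evolving graph}
is a sequence $G=(G^1,G^2,\ldots)$ of undirected graphs on $\agents$. Agents $i$
and $j$ \emph{meet} in round $m$ if $\{i,j\}$ is an edge of $G^m$. Before play
begins, the adversary picks $G$ from a non-empty, commonly known set $\G^*$.

\subsection{Pairwise Games}

\para{Actions and histories.}
Each pair $e=\{i,j\}$ has a finite game, with action pairs
$A^e=A^e_i\times A^e_j$ and payoff function $g^e:A^e\to\R^2$. We index the two
coordinates by $i$ and $j$, and write $\|\cdot\|$ for the Euclidean norm. In
each round, all agents simultaneously choose one action for each of their
neighbours. A round-$m$ \emph{history} of $G$ is any list of action pairs for
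the meetings of rounds $1,\ldots,m-1$.

\para{Information and Strategies.}
Before acting, an agent knows the round number and the identities of its
neighbours. It may be given further information determined by $G$. Our protocol
ignores such information, and our negative results allow it. After the round,
the agent learns the actions that its neighbours took towards it, and nothing
else. Its \emph{private history} consists of these observations and its own
actions. Given $G$, an \emph{information set} $I_i$ is the set of histories that
yield a given private history of $i$. A strategy $\sigma_i$ maps each private
history to a distribution over the choices of $i$, and a \emph{protocol}
$\vsigma$ is a profile of strategies.

\para{Utility.}
Agents share a discount factor $\delta\in(0,1)$. Write $E_i^t$ for the set of
edges of $G^t$ that contain $i$, and $a^{e,t}$ for the action pair played by $e$
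in round $t$. At a round-$m$ history $h$,
\[
u_i(\vsigma\mid G,h)=\E\Big[\sum_{t\ge m}\delta^{t-m}\sum_{e\in E_i^t}g_i^e(a^{e,t})\Big].
\]
We omit $h$ when it is the empty history. The \emph{minmax payoff} of $i$ in
$e=\{i,j\}$ is $\underline v^e_i=\min_{x_j}\max_{a_i}g_i^e(a_i,x_j)$, where
$x_j$ ranges over mixed actions. The feasible and individually rational set of
$e$ is
\[
V^e=\{v\in\operatorname{conv}g^e(A^e):v_i\ge\underline v^e_i,\ v_j\ge\underline v^e_j\}.
\]
Interiors are taken in $\R^2$. If $V^e$ has non-empty interior, then both agents
have at least two actions. Indeed, if $j$ had only one, $\underline v_i^e$ would
be the largest payoff of $i$.

\subsection{Enforcing Conventions}

\para{Solution Concept.}
A belief system $\mu$ gives a distribution $\mu(\cdot\mid G,I_i)$ on $I_i$ for
each $G\in\G^*$ and each information set. It is \emph{consistent} with $\vsigma$
if it is the pointwise limit of the conditional distributions induced by a
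sequence of completely mixed protocols that converges to $\vsigma$~\cite{KW}.
Let $u_i(\vsigma\mid G,I_i)$ be the mean of $u_i(\vsigma\mid G,h)$ under $\mu$.
Following~\cite{VR}, $\vsigma$ is a \emph{$\G^*$-Oblivious Adversary Perfect
Equilibrium} (\oape) if, for some consistent $\mu$,
\[
u_i(\vsigma\mid G,I_i)\ge u_i((\sigma_i',\vsigma_{-i})\mid G,I_i)
\]
for all $G\in\G^*$, agents $i$, information sets $I_i$ and strategies
$\sigma_i'$.

\para{Conventions and Targets.}
A \emph{convention} assigns to each pair $e$ a periodic sequence
$c^e(1),c^e(2),\ldots$ in $A^e$. Its \emph{mean} $v^e$ is the average of
$g^e(c^e(k))$ over a period. A protocol \emph{enforces} the convention if it is
a \oape\ and, in every $G\in\G^*$, each pair $e$ plays $c^e(k)$ in its $k$-th
meeting, for all $k$, as long as nobody deviates.

A \emph{target} assigns to each pair a vector $v^e\in\R^2$. A protocol
\emph{implements} the target if it is a \oape\ and, for all $G\in\G^*$ and all
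$i$,
\[
u_i(\vsigma\mid G)=\sum_{t\ge1}\delta^{t-1}\sum_{e\in E_i^t}v_i^e .
\]
A convention or target is \emph{interior} if each $v^e$ lies in the interior of
$V^e$.

\para{Plain Exchanges.}
In the \emph{plain exchange}, each agent either sends or omits. Sending costs
$1$ and is worth $b>1$ to the receiver. This is the exchange of~\cite{VR}
without reports or garbage, and it is a prisoner's dilemma. The minmax payoffs
are $0$, and the feasible set is a parallelogram with a diagonal from $(0,0)$ to
$(b-1,b-1)$. For $q\ge2$, let $c_q$ be the convention in which both agents omit
in every $q$-th meeting and send in all others. Its mean is $(1-1/q)(b-1,b-1)$,
so it is interior.

\section{Properties of \oape}

We need one property of consistent beliefs: an agent does not suspect those who
have never been connected to it. Given $G$, let $K_i(m)$ be the connected
component of $i$ in the union of $G^1,\ldots,G^{m-1}$, with $K_i(1)=\{i\}$. We
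say that an agent \emph{follows} a protocol in a round if its choice in that
round has positive probability under the protocol.

\begin{proposition}
\label{prop:beliefs}
Every protocol $\vsigma$ has a consistent belief system $\mu$ such that, for all
$G\in\G^*$ and all round-$m$ information sets $I_i$, the distribution
$\mu(\cdot\mid G,I_i)$ is supported on histories in which the agents outside
$K_i(m)$ have always followed $\vsigma$.
\end{proposition}

\begin{proof}
Let $\vsigma^\eta$ choose, at each private history, according to $\vsigma$ with
probability $1-\eta$ and uniformly with probability $\eta$. For fixed $G$ and
$m$ there are finitely many round-$m$ histories, and the probability of each is
a polynomial in $\eta$. The probability of a history conditional on $I_i$ is
therefore a bounded rational function of $\eta\in(0,1)$. It has a limit as
$\eta\to0$, and these limits define a consistent $\mu$.

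No agent in $K_i(m)$ has met an agent outside it before round $m$. Hence, under
$\vsigma^\eta$, the parts of the history inside and outside $K_i(m)$ are
independent. The event $I_i$ depends only on the first part, so conditioning on
it does not change the distribution of the second. That distribution converges
to the one under $\vsigma$.
\end{proof}

\section{Key Concepts}

This section has one tool about evolving graphs and one about a single game.

\para{Timely Punishments and Persistent Cuts.}
A \emph{journey} from $j$ to $i$ after round $m$ is a sequence
$j=j_0,j_1,\ldots,j_k=i$ in which $j_{s-1}$ meets $j_s$ in a round $m_s$, where
$m<m_1<\cdots<m_k$. For an integer $\rho\ge1$, we call $G$ \emph{$\rho$-timely}
if, whenever $i$ and $j$ meet in a round $m$, some journey from $j$ to $i$ after
round $m$ ends by round $m+\rho$. The first meeting with $i$ on such a journey
is what~\cite{VR} calls a punishment opportunity. The adversary is
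\emph{restricted by timely punishments} if there is a $\rho$ such that every
$G\in\G^*$ is $\rho$-timely.

A \emph{cut} is a non-empty proper subset $S$ of $\agents$. It is \emph{crossed}
in a round if an agent in $S$ meets an agent outside $S$. We call $G$
\emph{$\rho$-persistent} if every cut that is crossed in a round $m$ is crossed
again in one of the rounds $m+1,\ldots,m+\rho$. Such a cut is then crossed in
every interval of $\rho$ rounds after $m$. Note that agents may join the network
late, and that no particular pair has to meet twice.

\begin{proposition}
\label{prop:cuts}
Every $\rho$-timely evolving graph is $\rho$-persistent, and every
$\rho$-persistent evolving graph is $(n-1)\rho$-timely.
\end{proposition}

\begin{proof}
If $i\in S$ meets $j\notin S$, then any journey from $j$ to $i$ crosses $S$.
This gives the first claim. For the second, let $i$ and $j$ meet in round $m$.
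Let $S_t$ consist of $j$ and the agents reached from $j$ by journeys after round
$m$ that end by round $m+t$. If $i\notin S_t$, then $S_t$ is a cut that was
crossed in round $m$. It is crossed again in one of the rounds
$m+t+1,\ldots,m+t+\rho$, so $S_{t+\rho}$ is strictly larger than $S_t$. Hence
$i\in S_{(n-1)\rho}$.
\end{proof}

\para{Moves.}
Fix a pair, call its agents $1$ and $2$, and drop the superscript $e$. A
\emph{move} consists of mixed actions $x=(x_1,x_2)$ and a \emph{booking}
$f:A\to\R^2$ such that, for each agent $k$ and action $a_k$,
\begin{equation}
\label{eq:move}
g_k(a_k,x_{-k})\le f_k(a_k,x_{-k}),\qquad\text{with equality if }x_k(a_k)>0.
\end{equation}
Here $f$ and $g$ are extended to mixed actions by taking expectations. The
booking is the payoff that the protocol will record the agents as having
received. By~\eqref{eq:move}, the record is right on average for an agent that
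plays as prescribed, and no agent can expect more than is recorded. The booking
$f=g$ satisfies~\eqref{eq:move} with equality, whatever the agents play.

Proposition~\ref{prop:moves} shows that the recorded payoff can be pushed beyond
an interior point in any direction, regardless of the actions taken.

\begin{proposition}
\label{prop:moves}
Suppose that $V$ contains the closed disc of radius $r>0$ about $v$. There is a
finite set of moves such that, for every unit vector $\lambda\in\R^2$, one of
them satisfies
\begin{equation}
\label{eq:push}
\lambda\cdot f(a)\ge\lambda\cdot v+r/2\qquad\text{for all }a\in A.
\end{equation}
\end{proposition}

\begin{proof}
We find, for each $\lambda$, a move that satisfies~\eqref{eq:push} with $r$ in
place of $r/2$. That move satisfies~\eqref{eq:push} on a neighbourhood of
$\lambda$, and compactness of the unit circle then gives a finite set.

Suppose that $\lambda=(-1,0)$. Let $x_2$ hold agent $1$ to its minmax payoff,
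and let $x_1$ be a best response to $x_2$. Set $f_1(a)=\underline v_1$ and
$f_2(a)=g_2(a)$. This is a move. Since $v+r\lambda\in V$, we have
$\lambda\cdot f(a)=-\underline v_1\ge-v_1+r$. The case $\lambda=(0,-1)$ is
symmetric.

For any other $\lambda$, let $x$ be a pure action pair $a^*$ that maximises
$\lambda\cdot g$, so that $\lambda\cdot g(a^*)\ge\lambda\cdot v+r$. Let $D$ be
the diameter of $g(A)$. For each $k$ there is a vector $d^k\in\R^2$ with
$d^k_k=D$ and $\lambda\cdot d^k\ge0$. Indeed, either $\lambda_{-k}\ne0$ and we
can choose the other coordinate of $d^k$ to achieve this, or $\lambda_{-k}=0$
and then $\lambda_k=1$. Set $f(a)=g(a^*)+d^k$ if $a$ differs from $a^*$ in
coordinate $k$ only, and $f(a)=g(a^*)$ otherwise. A deviation from $a^*$ raises
$g_k$ by at most $D$ and raises $f_k$ by $D$, so~\eqref{eq:move} holds. Finally,
$\lambda\cdot f(a)\ge\lambda\cdot g(a^*)$ for all $a$.
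\end{proof}

\section{Enforcing Conventions with the Weakest Adversary}

We first show that timely punishments are needed even for partial cooperation.
We then give a protocol that assumes nothing else about the adversary.

\subsection{Need for Timely Punishments}

Theorem~1 of~\cite{VR} says that, without timely punishments, no equilibrium has
cooperation in every meeting. We use the same deviation, in which an agent omits
and then behaves as if it had sent. In the absence of reports it has a stronger
consequence. Meetings in which both agents are sure to omit carry no
information, so the failure spreads backwards in time.

\begin{theorem}
\label{thm:need}
Let all pairs play the plain exchange, and let $T\ge1$ be an integer with
$\delta^T(n-1)(b+1)<1-\delta$. Suppose that, in some $G\in\G^*$, a cut $S$ is
not crossed in rounds $m+1,\ldots,m+T$. Then every \oape\ prescribes omission to
both agents, at every history of $G$, in every meeting across $S$ in rounds
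$1,\ldots,m$.

In particular, if the adversary is not restricted by timely punishments, then
for every $\delta$ there are $G\in\G^*$ and two agents that meet in $G$ and
that, in every \oape, both omit at their first meeting.
\end{theorem}

\begin{proof}
Let $\vsigma$ be a \oape. We use backward induction on $t\le m$, and assume the
claim for rounds $t+1,\ldots,m$. Suppose that $i$ meets $j$ across the cut in
round $t$. The two sides play symmetric roles, so let $i\in S$. Suppose that at
some round-$t$ information set $I_i$ the strategy $\sigma_i$ gives positive
probability to a choice $a_i$ in which $i$ sends to $j$.

Let $\sigma_i'$ choose $a_i$ at $I_i$ and agree with $\sigma_i$ elsewhere. Since
$\sigma_i$ is optimal at $I_i$, so is $\sigma_i'$. Let $\sigma_i''$ choose $a_i$
except that it omits towards $j$. Afterwards, $\sigma_i''$ applies $\sigma_i$ to
an edited private history, in which this omission is replaced by sending.

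Fix $h\in I_i$. After round $t$, the private histories of the agents in $S$ have
the same joint distribution under $\sigma_i'$ and $\sigma_i''$, if we use the
edited history for $i$. In rounds $t+1,\ldots,m+T$, the only actions that these
agents observe from outside $S$ are omissions, under both strategies. The two
distributions therefore remain equal through round $m+T$, and $i$ has the same
expected payoff in each of these rounds.

By using $\sigma_i''$, agent $i$ gains $1$ in round $t$. It loses at most
$(n-1)(b+1)$ in each round after $m+T$, and these losses have discounted sum at
most $\delta^{T+1}(n-1)(b+1)/(1-\delta)<1$. This contradicts the optimality of
$\sigma_i'$ and completes the induction.

If the adversary is not restricted by timely punishments, then by
Proposition~\ref{prop:cuts} some $G\in\G^*$ is not $T$-persistent. Some pair
then crosses a cut in a round $m$, and that cut is not crossed in the next $T$
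rounds. The first meeting of this pair takes place by round $m$.
\end{proof}

\subsection{A \oape\ for Interior Conventions and Targets}
\label{sec:protocol}

We now define a protocol $\led$. Fix an interior convention with means $v^e$, or
an interior target $(v^e)$. The \emph{par} of the $k$-th meeting of $e$ is
$p^e(k)=g^e(c^e(k))$ for a convention, and $p^e(k)=v^e$ for a target. The
protocol keeps track of how much each agent is owed above par. A negative amount
is a debt.

\para{Parameters.}
Choose $r>0$ and $D$ such that, for every $e$, the set $V^e$ contains the closed
disc of radius $r$ about $v^e$, and $g^e(A^e)$ has diameter at most $D$. For
each pair, fix a finite set of moves as in Proposition~\ref{prop:moves}, and a
rule that selects a suitable move for each $\lambda$. Let $F$ be an integer with
\begin{equation}
\label{eq:F}
(F-1)r/2\ge D+2 .
\end{equation}
For a convention, take $F$ to be a multiple of all the periods. In both cases,
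any $F$ consecutive pars of $e$ add up to $Fv^e$. Let
\[
B=1+F\max\|p^e(k)-f(a)\|,\qquad R=B^2/2+2B .
\]
The maximum is over all $e$, $k$ and $a$, and over all $f$ that are either $g^e$
or the booking of one of the fixed moves of $e$. Pairs with the same game and
the same convention or target use the same moves. Thus $F$ and $R$ depend on
which games and conventions or targets occur, and not otherwise on $n$. Finally,
let
\[
H=2n^2,\qquad \kappa=\frac{1-\delta}{\delta},\qquad
L=\Big\lfloor\frac1{\kappa(R+3)}\Big\rfloor .
\]
We assume that $\delta$ is large enough for $L\ge1$. The rounds are divided into
\emph{epochs} of $L$ consecutive rounds.

\para{Variables.}
Each pair $e$ has a \emph{balance} $w^e\in\R^2$. It will be a function of the
past actions of that pair, so both members know it. For each $i\ne j$, agent $j$
privately keeps a \emph{holding} $z_j^i$ and an amount $y_j^i$ of \emph{accrued
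interest}, both on behalf of $i$. All variables start at $0$, and we set
$z_i^i=0$ at all times. The \emph{account} of $i$ is
\[
\Theta_i=\sum_{j\ne i}\big(w_i^{\{i,j\}}+z_j^i+y_j^i\big).
\]
No agent needs to know this sum.

\para{Frames.}
Each pair $e$ divides its own meetings into \emph{frames} of $F$ consecutive
meetings. The last meeting of a frame is a \emph{ledger meeting}, and its
booking is $g^e$. The first $F-1$ meetings depend on the balance at the start of
the frame.
\begin{itemize}
\item If we are enforcing a convention and $w^e=0$, then the frame is
\emph{regular}. The agents play the convention, and the booking is $g^e$.
\item Otherwise the frame is \emph{corrective}. The agents play the move
selected for $\lambda=w^e/\|w^e\|$ and use its booking. If $w^e=0$, they take a
fixed unit vector for $\lambda$.
\end{itemize}
If the $k$-th meeting of $e$, of whatever kind, has booking $f$ and the agents
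play $a$, then $p^e(k)-f(a)$ is added to $w^e$.

\para{Ledger Meetings.}
A \emph{slot} of $e$ is a tuple $(i,j,l,\tau)$, where $i\in\agents$, $(j,l)$ is
one of the two orderings of $e$, and $\tau$ is an integer with $|\tau|\le2H$. It
offers to move one unit of the account of $i$ from the \emph{giver} $j$ to the
\emph{taker} $l$. The number of slots is
\[
P=2n(4H+1)\le17n^3 .
\]
Successive ledger meetings of $e$ go through its slots in a fixed cyclic order.
In slot $(i,j,l,\tau)$, using the holdings at the start of the round,
\[
j\text{ is \emph{ready} if }z_j^i\ge\tau+n,\qquad
l\text{ is \emph{ready} if }z_l^i\le\tau-n .
\]
If both are ready, then $z_j^i-z_l^i\ge2n$.

Each of the two agents plays one designated action if it is ready, and a
different designated action if it is not. For a convention, we choose this code
so that the action required by the convention in that meeting stands for the
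status that the agent has when its holding is $0$. For a target, any fixed code
will do. In both cases the code depends only on the pair and on the number of
the meeting.

An agent other than $i$ is \emph{declared ready} if it plays its action for
``ready''. If $i$ belongs to the pair, its action is ignored: it is declared
ready exactly when it is ready, which both agents can tell because $z_i^i=0$.
The meeting has the following effects.
\begin{itemize}
\item If $j\ne i$, $j$ is ready and $l$ is declared ready, then $z_j^i$
decreases by $1$.
\item If $l\ne i$, $l$ is ready and $j$ is declared ready, then $z_l^i$
increases by $1$.
\item If $i\in e$ and both agents are declared ready, then $w_i^e$ decreases by
$1$ if $i$ is the giver, and increases by $1$ if $i$ is the taker.
\end{itemize}

\para{End of a Round.}
After applying the changes from its meetings, if it had any, each agent $j$ does
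the following for every $i\ne j$.
\begin{enumerate}[(1)]
\item It adds $\kappa\,\big(w_i^{\{i,j\}}+z_j^i+y_j^i\big)$ to $y_j^i$.
\item If the round ends an epoch, it \emph{settles}. It computes the point
$\bar z$ of $[-H,H]$ closest to $z_j^i$, and \emph{writes off} the amount
$z_j^i-\bar z$. It then sets $z_j^i\gets\bar z+y_j^i$ and $y_j^i\gets0$.
\end{enumerate}
These rules apply at every private history, including those in which the agent
itself has deviated. This completes the definition of $\led$.

Suppose that the agents other than $i$ follow the protocol in a round. Then in
each slot for the account of $i$, exactly one unit moves from giver to taker if
both are ready, and nothing moves otherwise. We call this a \emph{transfer}. If
$i$ is one of the two agents, its side of the transfer is entered in $w_i^e$. In
every case, a transfer leaves $\Theta_i$ unchanged.

Write-offs are needed because liars can block transfers, and a blocked holding
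would grow with interest beyond what can ever be paid. They are also a danger,
since $i$ might try to have a debt written off. This is why new interest waits
in $y_j^i$ until the epoch ends. Agent $i$ then has no influence on the next
write-off, and we will show that later write-offs are zero.

\subsection{Analysis}

The analysis has three steps. Lemma~\ref{lem:bounded} bounds all variables,
however the agents behave. Lemmas~\ref{lem:clean} and~\ref{lem:drain} show that
write-offs from the account of $i$ stop once the other agents follow the
protocol. Theorem~\ref{thm:folk} then follows from an accounting identity.

\begin{lemma}
\label{lem:bounded}
Along every history, after every step of the protocol, we have $\|w^e\|\le R$,
$|z_j^i|\le2H$ and $|y_j^i|\le H$.
\end{lemma}

\begin{proof}
During a frame, $w^e$ stays within distance $B$ of its value $w$ at the start of
the frame. It is thus enough to show that $\|w\|\le B^2/2+B$ at the start of
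every frame. Let $\Delta$ be the change over a complete frame. If
$\|w\|\le B^2/2$, then $\|w+\Delta\|\le B^2/2+B$. Otherwise the frame is
corrective, with $\lambda=w/\|w\|$. Its pars add up to $Fv^e$, and its first
$F-1$ bookings satisfy~\eqref{eq:push}. The last booking is within distance $D$
of $v^e$, and the ledger meeting adds at most one further unit. By~\eqref{eq:F},
\[
\lambda\cdot\Delta\le-(F-1)r/2+D+1\le-1 .
\]
Hence $\|w+\Delta\|^2\le\|w\|^2-2\|w\|+B^2\le\|w\|^2$, which proves the first
bound.

We prove the other two bounds together, by induction on time. An agent raises a
holding in a meeting only if it is itself ready as a taker. The holding was then
at most $2H-n$ at the start of the round, and the agent has at most $n-1$
meetings. So meetings never take a holding above $2H$ and, symmetrically, never
below $-2H$. Each epoch starts with $y_j^i=0$. After $s\le L$ of its rounds,
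\[
|y_j^i|\le s\kappa(R+2H+H)\le L\kappa(R+3)H\le H .
\]
Settlement therefore leaves $|z_j^i|\le H+H$.
\end{proof}

Fix $G$ and $i$. A round-$m$ history is \emph{clean} if $z_j^i=y_j^i=0$ for all
$j\notin K_i(m)$. In words, agents that have never been connected to $i$ hold
nothing on its behalf.

\begin{lemma}
\label{lem:clean}
A round-$m$ history is clean if the agents outside $K_i(m)$ have always followed
$\led$. If a round-$m$ history is clean and all agents other than $i$ follow
$\led$ in round $m$, then the resulting history is clean.
\end{lemma}

\begin{proof}
Let $U$ be a set of agents, not containing $i$, whose members have met only each
other up to and including round $t$. Suppose that they start round $t$ with
$z_j^i=y_j^i=0$ and follow the protocol in it. Equal holdings allow no transfer,
and $w_i^{\{i,j\}}=0$ for $j\in U$, so they end the round with $z_j^i=y_j^i=0$.
For the first claim, apply this to $U=\agents\setminus K_i(m)$ and
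$t=1,\ldots,m-1$. For the second, apply it to $U=\agents\setminus K_i(m+1)$ and
$t=m$.
\end{proof}

The next lemma is the only place where we use the restriction on the adversary.

\begin{lemma}
\label{lem:drain}
Let $G$ be $\rho$-persistent and $L\ge272Fn^9\rho$. Suppose that an epoch starts
at a clean history and that all agents other than $i$ follow $\led$ throughout
it. Then nothing is written off from the account of $i$ at the end of that
epoch.
\end{lemma}

\begin{proof}
Write $z_j$ for $z_j^i$, and recall that $z_i=0$. Until settlement, these
holdings change only through transfers. We prove three facts about this part of
the epoch.

\begin{enumerate}[(a)]
\item \emph{Fact 1: The quantity $M=\max_j|z_j|$ never increases.}

An agent that takes a unit in a round starts that round with a holding of at
most $M-2n$, and it takes at most $n-1$ units. So no holding rises above $M$.
Symmetrically, none falls below $-M$.

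\item \emph{Fact 2: At most $2H^2$ rounds contain a transfer.}

Let $\Phi=\sum_jz_j^2$. By Lemma~\ref{lem:bounded}, $\Phi\le4nH^2$ at the start
of the epoch. Consider a round with $k$ transfers, and let $d_j$ be the number
of units taken by $j$ minus the number given by $j$, including for $j=i$. Each
giver holds at least $2n$ more than its taker, so $\sum_jz_jd_j\le-2nk$. Also
$|d_j|\le n$ and $\sum_j|d_j|\le2k$, so $\sum_jd_j^2\le2nk$. The new holding of
$j\ne i$ is $z_j+d_j$, and that of $i$ is still $0$. The new value of $\Phi$ is
therefore at most
\[
\sum_j(z_j+d_j)^2\le\Phi-4nk+2nk=\Phi-2nk .
\]
As $\Phi\ge0$, the fact follows.

\item \emph{Fact 3: If there is no transfer in $W=n^2FP\rho$ consecutive rounds,
then $M\le H$ during these rounds.}

Let $m$ be the first of these rounds. The holdings are constant throughout them.
Call a pair \emph{busy} if it meets at least $FP$ times in these rounds. A busy
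pair goes through all of its slots. If its members satisfied $z_j-z_l\ge2n+1$,
there would be an integer $\tau\in[z_l+n,\,z_j-n]$. This integer has
$|\tau|\le2H$, so slot $(i,j,l,\tau)$ would produce a transfer. Hence the
holdings of a busy pair differ by less than $2n+1$.

Let $S$ consist of $i$ and the agents joined to $i$ by paths of busy pairs.
Every $j\in S$ has $|z_j|\le(n-1)(2n+1)\le H$. Suppose that $K_i(m)$ is not
contained in $S$. Then $S$ is a cut that was crossed before round $m$. By
persistence, it is crossed in at least $W/\rho=n^2FP$ of our $W$ rounds. There
are fewer than $n^2$ pairs, so some busy pair crosses $S$, which contradicts the
definition of $S$. Thus $K_i(m)\subseteq S$. The agents outside $K_i(m)$ hold
$0$, by Lemma~\ref{lem:clean}.
\end{enumerate}

We have $4H^2W=16n^6FP\rho\le272Fn^9\rho\le L$, so the epoch contains $4H^2$
disjoint intervals of $W$ rounds. By Fact~2, one of them has no transfer. By
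Fact~3, $M\le H$ in that interval, and by Fact~1 this still holds just before
settlement. Nothing is then written off.
\end{proof}

Theorem~\ref{thm:folk} is our main result.

\begin{theorem}
\label{thm:folk}
Fix a finite game for each pair and an interior convention (respectively, an
interior target). Let $C=544F(R+3)$, with $F$ and $R$ as in
Section~\ref{sec:protocol}. If every $G\in\G^*$ is $\rho$-persistent and
\[
1-\delta\le\frac1{Cn^9\rho},
\]
then $\led$ enforces the convention (respectively, implements the target).
\end{theorem}

\begin{proof}
The hypothesis gives $\delta\ge1/2$, and hence
$1/(\kappa(R+3))\ge272Fn^9\rho$. The right-hand side is an integer, so $L$
satisfies the bound in Lemma~\ref{lem:drain}.

Fix $G\in\G^*$, an agent $i$ and a clean round-$m$ history $h$. From $h$
onwards, let the other agents use $\led$ and let $i$ use an arbitrary strategy
$\sigma_i$. Let $g_i(t)$, $f_i(t)$ and $p_i(t)$ be the sums, over the round-$t$
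meetings of $i$, of its payoffs, its booked payoffs and its pars. The number
$p_i(t)$ depends only on $G$. Let $\Theta_i(t)$ be the account of $i$ at the
start of round $t$, and let $\omega(t)$ be the total written off from it in
round $t$. Let $m^*$ be the last round of the epoch that contains $m$. We prove
three facts.

\begin{enumerate}[(a)]
\item \emph{Fact 1: For $t\ge m$, we have $\omega(t)=0$ unless $t=m^*$, and
$\omega(m^*)$ is determined by $G$ and $h$.}

The times and slots of ledger meetings depend only on $G$. Whether a slot for
the account of $i$ produces a transfer depends only on the slot and on the
holdings $(z_j^i)_j$, since the actions of $i$ in such slots are ignored. Before
settlement, these holdings change in no other way. Their values just before the
settlement of round $m^*$ are therefore determined by $G$ and $h$, and so is
$\omega(m^*)$. Every later epoch starts at a clean history, by
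Lemma~\ref{lem:clean}, and has no write-off, by Lemma~\ref{lem:drain}.

\item \emph{Fact 2: In every run, $\sum_{t\ge m}\delta^{t-m}f_i(t)$ equals}
\begin{equation}
\label{eq:value}
U_i(G,h)=\sum_{t\ge m}\delta^{t-m}p_i(t)+\Theta_i(m)-\delta^{m^*+1-m}\omega(m^*).
\end{equation}

In round $t$, the pars and bookings add $p_i(t)-f_i(t)$ to the account, and
transfers leave it unchanged. Slots for other accounts do not touch it. Interest
then multiplies it by $1+\kappa=1/\delta$, and settlement subtracts $\omega(t)$.
So $\Theta_i(t+1)=(\Theta_i(t)+p_i(t)-f_i(t))/\delta-\omega(t)$, that is,
\[
f_i(t)=p_i(t)+\Theta_i(t)-\delta\,\Theta_i(t+1)-\delta\,\omega(t).
\]
Multiply by $\delta^{t-m}$ and sum over $t\ge m$. The terms in $\Theta_i$
telescope to $\Theta_i(m)$, because $\Theta_i$ is bounded by
Lemma~\ref{lem:bounded}. Fact~1 now gives~\eqref{eq:value}, and shows that
$U_i(G,h)$ does not depend on $\sigma_i$.

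\item \emph{Fact 3: For $t\ge m$, we have $\E[g_i(t)]\le\E[f_i(t)]$, with
equality if $i$ uses $\led$.}

Condition on the history up to round $t$ and on the choice of $i$ in that round.
In a ledger meeting or a regular frame, the booking equals the payoff. In any
other meeting, the move $(x,f)$ is determined by the past actions of the pair.
The partner $j$ draws its action from $x_j$, independently of the choice of $i$.
The fact then follows from~\eqref{eq:move}.
\end{enumerate}

Payoffs and bookings are bounded, so Facts~2 and~3 give
\[
u_i((\sigma_i,\led_{-i})\mid G,h)\le U_i(G,h)=u_i(\led\mid G,h)
\]
at every clean history $h$. Take the belief system of
Proposition~\ref{prop:beliefs}. By Lemma~\ref{lem:clean}, at every information
set of $i$ it is supported on clean histories. Averaging over $h$ shows that
$\led$ is a \oape.

For a target, let $h$ be the empty history. Then $\Theta_i(1)=0$, and
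$\omega(m^*)=0$ by Lemma~\ref{lem:drain}. Every par of $e$ is $v^e$,
so~\eqref{eq:value} is the required utility.

For a convention, we show by induction on rounds that all variables stay at $0$
while nobody deviates. If they have been $0$ so far, every frame in progress is
regular. In a ledger meeting, the code makes both agents play the convention,
and no transfer occurs because their holdings are equal. Thus every meeting
plays the convention, and its booking equals its par. The balances remain $0$,
and no interest accrues.
\end{proof}

Together, the two theorems determine the adversaries against which the Folk
Theorem holds.

\begin{corollary}
\label{cor:iff}
For every $\G^*$, the following are equivalent.
\begin{enumerate}[(1)]
\item The adversary is restricted by timely punishments.
\item For all finite games and every interior convention, some protocol enforces
the convention whenever $\delta$ is sufficiently close to $1$.
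\item For some $b>1$ and some $\delta$, plain exchanges have a \oape\ in which,
in every $G\in\G^*$, the first meeting of every pair that meets has a positive
probability of somebody sending.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:cuts} and Theorem~\ref{thm:folk} show that (1) implies
(2). Applying (2) to the convention $c_2$ gives (3). Theorem~\ref{thm:need}
shows that (3) implies (1).
\end{proof}

For plain exchanges there is thus no middle ground. Under timely punishments,
patient agents can sustain $c_q$ for any $q$, so that at most $k/q$ of the first
$k$ meetings of each pair fail, for every $k$. Otherwise, on some network, some
pair fails at its first meeting.

\subsection{Need for Individual Rationality and Patience}

If persistence is all that is known about the network, then the remaining
hypotheses of Theorem~\ref{thm:folk} are close to necessary.

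\begin{proposition}
\label{prop:tight}
Let $\G^*$ be the set of all $\rho$-persistent evolving graphs.
\begin{enumerate}[(1)]
\item If a target is implemented for some $\delta$, or a convention is enforced
for values of $\delta$ arbitrarily close to $1$, then $v^e\in V^e$ for every
pair $e$.
\item If a convention $c_q$ is enforced in plain exchanges, then
$1-\delta\le\ln(b+2)/\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), consider the evolving graph in which $e$ meets in every round and no
other pair meets. The utilities of the two agents, multiplied by $1-\delta$,
form a point of $\operatorname{conv}g^e(A^e)$. Given this graph, each agent can
compute the private history of the other, and hence its mixed action. It secures
its minmax payoff by playing a best response in every round. So the point lies
in $V^e$. For a target, the point is $v^e$. For a convention, it tends to $v^e$
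as $\delta\to1$, and $V^e$ is closed.

For (2), let one pair meet in rounds $1,1+\rho,1+2\rho,\ldots$, and let no other
pair meet. Omitting in round $1$ gains $1$ and loses at most
$(b+1)\delta^\rho/(1-\delta^\rho)$. Hence $\delta^\rho\ge1/(b+2)$, and
$\rho(1-\delta)\le\rho\ln(1/\delta)\le\ln(b+2)$.
\end{proof}

\subsection{Complexity}

In $\led$, each agent stores $O(n)$ real numbers and $O(n)$ bounded counters.
The protocol depends on $n$, on $\delta$, and on the games and the convention or
target. It does not depend on $\G^*$ or on $\rho$, and it uses no knowledge of
the topology beyond the identities of current neighbours. For a fixed convention
$c_q$ and fixed $n$ and $b$, Theorem~\ref{thm:folk} and
Proposition~\ref{prop:tight} show that the largest tolerable $\rho$ is of order
$1/(1-\delta)$ as $\delta\to1$. We have not tried to optimise the exponent of
$n$.

\section{Discussion}

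Timely punishments were introduced as a necessary condition for cooperation in
one exchange game. They turn out to be the exact condition for enforcing all
interior conventions of all pairwise games. Reports, punishments that are free
for the punisher, and connectivity in every round are not needed for this.

Several questions remain. The first concerns conventions on the boundary of
$V^e$, such as sending in every meeting. Our protocol reimburses an agent for
the harm done by the signals of its partner, and on the Pareto frontier there is
no surplus from which to do so. The second concerns smaller sets $\G^*$, where
losses in one relationship might be offset by gains in another, so that
individual rationality pair by pair is no longer necessary. Finally, the
equilibrium relies on exact indifference, on noiseless observation within a
meeting, and on agents deviating one at a time. We do not know which conventions
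survive noise or collusion.

\end{document}
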